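\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ALGO}{\texttt{Check-and-Reset}}
\allowdisplaybreaks

\title{Minimax Gap-Dependent Unsupervised Exploration\\ without Knowing the Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In task-agnostic reinforcement learning, an agent explores a Markov decision process with $S$ states, $A$ actions and horizon $H$, and only afterwards learns which reward it has to optimize. For stationary transitions and a known lower bound $\rho$ on the sub-optimality gap, Wu, Braverman and Yang showed that $\Ot(H^3SA/(\rho\epsilon)+H^4S^2A/\epsilon)$ episodes suffice to find an $\epsilon$-optimal policy. We give a polynomial-time algorithm that is not told $\rho$ and needs only $\Ot(H^2SA/(\epsilon\max\{\rho,\epsilon\}))$ episodes, for all $\rho,\epsilon\le 1$. For non-stationary transitions it needs $\Ot(H^3SA/(\epsilon\max\{\rho,\epsilon\}))$ episodes, for all $\rho,\epsilon\le H$. We prove lower bounds that match both rates up to logarithmic factors. The second rate is an improvement even when there is no gap, since it removes the term $H^4S^2A/\epsilon$ from the best previous bound. The main idea is to test the empirical model on held-out samples and to discard any part that fails. A counting argument shows that failures are rare.
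\end{abstract}

\section{INTRODUCTION}

Unsupervised reinforcement learning (RL) separates the collection of data from its use. An agent explores an unknown Markov decision process (MDP) while seeing no reward. It is then given a reward and must plan with the data it already has. If the data must serve all rewards at once, the problem is \emph{reward-free exploration}, and its cost is quadratic in the number of states $S$ \citep{jin2020}. If the reward is chosen independently of the data, the problem is \emph{task-agnostic exploration} (TAE), also called reward-agnostic exploration, and a cost linear in $S$ is possible \citep{zhang2020task}.

The worst-case cost of planning to accuracy $\epsilon$ grows like $1/\epsilon^2$. \citet{wu2022} showed that it drops to $1/\epsilon$ when every sub-optimal action loses at least $\rho>0$ in optimal $Q$-value. For stationary transitions, $A$ actions, horizon $H$ and a known $\rho$, their bounds on the number of episodes are
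\begin{equation}\label{eq:old}
\Ot\Big(\frac{H^3SA}{\rho\epsilon}+\frac{H^4S^2A}{\epsilon}\Big)
\qquad\text{and}\qquad
\Omega\Big(\frac{H^2SA}{\rho\epsilon}\Big).
\end{equation}

\paragraph{An Example.}
Suppose a robot surveys a warehouse before any delivery job has been specified. The gap depends on the job, so the robot has no good value of $\rho$ to use during the survey. The warehouse also has many locations, and the second term of \eqref{eq:old} dominates once $\rho>1/(HS)$. For a job with a constant gap, the guarantee is therefore quadratic in $S$.

\paragraph{Open Problem.}
\citet{wu2022} ask whether the extra factor $H$ can be removed, whether the $S^2$ term can be removed, and whether $\rho$ has to be known. An $S^2$ term also remains in the gap-free theory. For non-stationary transitions, the best bound with the optimal leading term is $\Ot(H^3SA/\epsilon^2+H^4S^2A/\epsilon)$ \citep{ridel2026}. \citet{chen2026} avoid the second term, but their agent knows the rewards while it explores. This leads to the following question.
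\begin{center}
\emph{Can one exploration algorithm, knowing neither the reward nor its gap,\\ attain the minimax rate with no $S^2$ term?}
\end{center}

\paragraph{A Case Study on One Transition.}
Consider an action whose next state is uniform on $S$ states, and suppose it has been tried $n\ll S$ times. Its samples estimate the mean of any fixed bounded function to accuracy $1/\sqrt n$. An explorer, however, evaluates a function that measures how unfamiliar each state is, and this function depends on the samples. If it is $0$ on the observed states and $1$ elsewhere, then its empirical mean is $0$ and its true mean is close to $1$. The usual protection is a confidence bound that holds for all functions, which costs a factor $S$. We instead detect such errors when they occur.

\paragraph{Our Contributions.}
We answer the question positively; see Table~\ref{tab}. In the model of \citet{wu2022}, our algorithm \ALGO{} needs
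\[
\Ot\Big(\frac{H^2SA}{\epsilon\,(\rho\vee\epsilon)}\Big)\quad\text{episodes for all }\rho,\epsilon\in(0,1],
\]
and does not take $\rho$ as an input. This settles their three questions in a range that contains the range of their lower bound. For non-stationary transitions the bound has one more factor $H$ and holds for all $\rho,\epsilon\in(0,H]$. We prove matching lower bounds in both models. The case we do not settle is that of stationary transitions with $\rho\vee\epsilon\gg1$. There our bound is $\Ot(H^2SA/\epsilon)$, which still improves \eqref{eq:old}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Transitions & Reference & Explorer is given & Episodes, up to logarithms\\
\midrule
Stationary & \citet{wu2022} & $\rho$ & $H^3SA/(\rho\epsilon)+H^4S^2A/\epsilon$\\
 & Theorem~\ref{thm:upper} & -- & $H^2SA/(\epsilon(\rho\vee\epsilon))+H^2SA/\epsilon$\\
\midrule
Non-stationary & \citet{zhang2020task} & -- & $H^5SA/\epsilon^2$\\
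 & \citet{li2024agnostic} & -- & $H^3SA/\epsilon^2+H^6S^4A^4/\epsilon$\\
 & \citet{ridel2026} & -- & $H^3SA/\epsilon^2+H^4S^2A/\epsilon$\\
 & \citet{chen2026} & the rewards & $H^3SA/\epsilon^2$\\
 & Theorem~\ref{thm:upper} & -- & $H^3SA/(\epsilon(\rho\vee\epsilon))$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for polynomially many rewards chosen independently of the data.}
\label{tab}
\end{table}

\paragraph{Notations.}
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\Ot$ also hides logarithmic factors. We write $a\vee b=\max\{a,b\}$ and $[H]=\{1,\dots,H\}$. Logarithms are natural unless a base is shown.

\section{PROBLEM SETUP}

\paragraph{Finite-Horizon MDP.}
The state and action sets are $\Scal$ and $\Acal$, of sizes $S$ and $A$. An episode starts at a fixed state $x_1$ and lasts $H$ steps. Let $\Zcal=[H]\times\Scal\times\Acal$ and $M=HSA$. We call $z=(h,x,a)\in\Zcal$ a \emph{triple in layer $h$}, and write $z_h=(h,x_h,a_h)$ along a trajectory. After $z$ the next state has an unknown law $P_z$. For a reward $r:\Zcal\to[0,1]$ and a policy $\pi$, let
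\[
V^\pi_h(x)=\E_\pi\Big[\sum_{t=h}^H r(z_t)\,\Big|\,x_h=x\Big],\qquad
V^*_h(x)=\max_\pi V_h^\pi(x),\qquad Q^*(z)=r(z)+P_zV^*_{h+1}.
\]
Here $P_z\phi$ is the mean of $\phi:\Scal\to\mathbb R$ under $P_z$. All value functions vanish at step $H+1$.

\paragraph{Cells.}
In the \emph{stationary} model, used by \citet{wu2022}, $P_{(h,x,a)}$ does not depend on $h$. In the \emph{non-stationary} model it may. To treat both together, we partition $\Zcal$ into \emph{cells} of $\kappa$ triples that are known to share a transition law. In the stationary model the cells are the sets $[H]\times\{(x,a)\}$ and $\kappa=H$. In the non-stationary model they are singletons and $\kappa=1$. The number of cells is $C=M/\kappa$.

\paragraph{Sub-Optimality Gap.}
For $z=(h,x,a)$ put $\gap(z)=V_h^*(x)-Q^*(z)$, and let $\gap_{\min}(r)$ be the smallest positive value of $\gap$. We assume that a positive value exists, since otherwise every policy is optimal.

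\paragraph{Task-Agnostic Exploration.}
The agent collects episodes without observing any reward. It then receives a reward $r$ that is \emph{oblivious}, meaning independent of the exploration, and outputs a policy $\hat\pi$. It is \emph{$(\epsilon,\delta)$-PAC} on an instance if $V_1^*(x_1)-V_1^{\hat\pi}(x_1)\le\epsilon$ with probability at least $1-\delta$. In \emph{gap-dependent TAE} this is required on all instances with $\gap_{\min}(r)\ge\rho$.

\section{AN EFFICIENT ALGORITHM}

\ALGO{} consists of Algorithms~\ref{alg:explore} and~\ref{alg:plan}. It runs for $K\ge2$ rounds of $13$ episodes each, and uses the parameters
\begin{equation}\label{eq:params}
\ell=\lceil\log_2K\rceil,\qquad \iota=\lceil\log(30KM/\delta)\rceil,\qquad L=2400\,\ell\iota .
\end{equation}
Ties between actions are broken in a fixed order.

\begin{algorithm}[t]
\caption{\ALGO{} (Exploration)}\label{alg:explore}
\begin{algorithmic}[1]
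\STATE for each cell $g$, create an empty queue and set $u_g=n_g=\bar n_g=0$
\FOR{round $k=1,\dots,K$}
  \STATE begin a \emph{sweep}: set $U_{H+1}=0$ \label{line:sweep}
  \FOR{$h=H,\dots,1$}
    \FOR{each triple $z$ in layer $h$, with cell $g$}
      \IF{$n_g=0$}
        \STATE $Y(z)=1$
      \ELSIF{$\texttt{Test}(z,U_{h+1})$ passes}
        \STATE $Y(z)=L/n_g+(1-L/n_g)\,\widehat P_zU_{h+1}$
      \ELSE
        \STATE \emph{reset} $g$: discard all its blocks, set $u_g=n_g=0$, and go to line~\ref{line:sweep}
      \ENDIF
    \ENDFOR
    \STATE $U_h(x)=\max_aY(h,x,a)$ and $\pi^k_h(x)=\arg\max_aY(h,x,a)$ for all $x$
  \ENDFOR
  \STATE run one \emph{pilot} episode with $\pi^k$; add $1/\kappa$ to $u_g$ for each visit to a cell $g$
  \STATE run $12$ \emph{supply} episodes with $\pi^k$; at each visit to a cell, append the next state to its queue
  \FOR{each cell $g$ with $u_g\ge L\vee 2n_g$}
    \STATE \emph{grow} $g$: set $n_g\leftarrow L\vee2n_g$, then $\bar n_g\leftarrow\bar n_g\vee n_g$
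    \STATE give each $z\in g$ a new training block and a new holdout block, each made of $n_g$ samples removed from the front of the queue of $g$
  \ENDFOR
\ENDFOR
\RETURN for each $g$, the number $\bar n_g$ and the list $\Dcal_g$ of the next $\kappa\bar n_g$ samples in its queue
\item[]
\STATE \textbf{Function} $\texttt{Test}(z,\phi)$, for $z$ in cell $g$ and $\phi:\Scal\to[0,1]$
\STATE let $\widehat P_z\phi$ and $\check P_z\phi$ be the means of $\phi$ on the training and holdout blocks of $z$
\STATE let $\check\sigma^2$ be the unbiased sample variance of $\phi$ on the holdout block, and $\eta=\sqrt{3\ell\iota/n_g}$
\STATE pass if and only if $|\widehat P_z\phi-\check P_z\phi|\le4\eta\check\sigma+10\eta^2$
\end{algorithmic}
\end{algorithm}

To interpret the exploration phase, imagine that each visit to a cell with block size $n$ sets off an alarm with probability $L/n$, or with probability $1$ if $n=0$. A sweep computes a policy that maximizes the probability of an alarm in the empirical model. Before a training block is used in a Bellman backup, its answer is compared with that of a holdout block. If they disagree, the cell is treated as unexplored again.

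The pilot episodes decide how many samples each cell requests, and the supply episodes provide those samples. If a queue is too short to meet a request, the algorithm stops and later outputs an arbitrary policy. We show that this is unlikely. Each round has at most $C+1$ sweeps, because an interrupted sweep sets a positive $n_g$ to zero. The running time is therefore polynomial.

\begin{algorithm}[t]
\caption{\ALGO{} (Planning)}\label{alg:plan}
\begin{algorithmic}[1]
\REQUIRE the reward $r$ and the output $(\bar n_g,\Dcal_g)_g$ of Algorithm~\ref{alg:explore}
\STATE set $Q^0=0$, $V^0=0$ and $m_g=\bar n_g/(2\ell)$
\FOR{$j=1,\dots,\ell$}
  \STATE for each $g$ with $m_g>0$, form an empirical law $\widetilde P^j_g$ from the next $\kappa m_g$ samples of $\Dcal_g$
  \STATE for each such $g$ and each $z\in g$, form an empirical law $\widehat P^j_z$ from the next $m_g$ samples of $\Dcal_g$
  \STATE set $V^j_{H+1}=0$
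  \FOR{$h=H,\dots,1$}
    \STATE for each $z$ in layer $h$, with cell $g$: if $m_g=0$ let $Q^j(z)=0$; otherwise let $Q^j(z)$ be the projection onto $[0,H-h+1]$ of
    \[r(z)+\widetilde P^j_gV^{j-1}_{h+1}+\widehat P^j_z\big(V^j_{h+1}-V^{j-1}_{h+1}\big)\]
    \STATE $V^j_h(x)=\max_aQ^j(h,x,a)$ for all $x$
  \ENDFOR
\ENDFOR
\RETURN the greedy policy $\hat\pi$ of $Q^\ell$
\end{algorithmic}
\end{algorithm}

The planning phase is variance-reduced value iteration in the manner of \citet{sidford2018}, with no bonus or penalty. The previous iterate is evaluated on a sample shared by the whole cell. Only the correction is evaluated on a smaller sample private to one layer. Each $m_g$ is an integer, since $\bar n_g$ is a multiple of $L$.

\section{THEORETIC RESULTS}

\subsection{Upper and Lower Bounds}

\begin{theorem}[An upper bound for \ALGO]\label{thm:upper}
Let $K\ge2$, $\delta\in(0,1)$ and $\Lambda=\log^2K\cdot\log(HSAK/\delta)$. Run Algorithm~\ref{alg:explore}, which uses at most $13K$ episodes, and then Algorithm~\ref{alg:plan} with an oblivious reward $r$. With probability at least $1-\delta$, for every $0<\rho\le\gap_{\min}(r)$,
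\[
V_1^*(x_1)-V_1^{\hat\pi}(x_1)\lesssim
\begin{cases}
\displaystyle\min\bigg\{\frac{H^2SA\Lambda}{\rho K},\ \sqrt{\frac{H^2SA\Lambda}{K}}\bigg\}+\frac{H^2SA\Lambda}{K}&\text{(stationary)},\\[3ex]
\displaystyle\min\bigg\{\frac{H^3SA\Lambda}{\rho K},\ \sqrt{\frac{H^3SA\Lambda}{K}}\bigg\}&\text{(non-stationary)}.
\end{cases}
\]
\end{theorem}

\begin{theorem}[A lower bound for gap-dependent TAE]\label{thm:lower}
Let $S\ge7$, $A\ge2$, $H\ge7\log_2S$, $\delta\in(0,1/4)$ and $\rho,\epsilon>0$. Assume $\rho\vee4\epsilon\le1/2$ in the stationary model, and $\rho\vee4\epsilon\le H/8$ in the non-stationary model. If an algorithm uses at most $K$ episodes and is $(\epsilon,\delta)$-PAC on every instance with $\gap_{\min}(r)\ge\rho$, then
\[
K\gtrsim\frac{H^3SA}{\kappa\,\epsilon\,(\rho\vee\epsilon)}\log\frac1{4\delta}.
\]
This holds even if the algorithm knows $r$ and $\rho$ from the start.
\end{theorem}

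\begin{remark}
Under the assumptions of Theorem~\ref{thm:lower}, the two bounds agree in $H,S,A,\rho$ and $\epsilon$ up to logarithmic factors. In this minimax sense, knowing the reward and its gap during exploration saves at most logarithmic factors.
\end{remark}

\begin{remark}
The stationary lower bound for $\epsilon<\rho$ is due to \citet{wu2022}, and the gap-free lower bounds appear in \citet{domingues2021}. Theorem~\ref{thm:lower} combines their constructions. We include a proof to cover both models and to verify the gap condition at every triple, including unreachable ones.
\end{remark}

\paragraph{Proof Sketch of Theorem~\ref{thm:upper}.}
Let $W_h(x)$ be the largest probability of an alarm from state $x$ at step $h$, under the true transitions and the block sizes $\bar n_g$. For the exploration phase we prove
\begin{equation}\label{eq:sk1}
W_1(x_1)\lesssim HSA\Lambda/K .
\end{equation}
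A holdout block affects the run only when its test fails, and it is then discarded. Hence every backup that passes the test is accurate, although the function being backed up was chosen adaptively. This makes $\pi^k$ a constant-factor maximizer of the true alarm probability.

It remains to bound the number of resets. List all growths and resets in order. If there are $F\ge C$ resets, this list can be written with $\mathcal O(F\ell\log(3M))$ bits. Once the list is fixed, each tested function depends only on training blocks in later layers. Each of the $F$ failures then has conditional probability at most $8e^{-3\ell\iota}$, which outweighs the number of lists. So there are fewer than $C$ resets with high probability. They at most double the usual bound on the sum of the bonuses, and \eqref{eq:sk1} follows.

For the planning phase we prove, at every step and state,
\begin{equation}\label{eq:sk2}
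\Delta_h(x):=V_h^*(x)-V_h^{\hat\pi}(x)\lesssim H\sqrt{W_h(x)/\kappa}+HW_h(x).
\end{equation}
The gap enters only at the end. The loss of $\hat\pi$ equals the expectation of $\Delta$ at its first sub-optimal action. There $\Delta\ge\rho$, so $\Delta\le\Delta^2/\rho$, and this removes the square root in \eqref{eq:sk2}. Finally, $W$ is a supermartingale along any trajectory, so its expectation at that time is at most $W_1(x_1)$. Appendix~\ref{app:upper} gives the full proof.

\paragraph{Proof Sketch of Theorem~\ref{thm:lower}.}
Let $\gamma=\rho\vee4\epsilon$. An episode reaches the informative part of the MDP with probability $4\epsilon/\gamma$. There the agent tries one of about $HSA/\kappa$ options, and one option has its success probability raised by about $\gamma/H$. Finding it takes about $H^2/\gamma^2$ trials per option. See Appendix~\ref{app:lower}.

\subsection{Comparison with Gap-Free Exploration}

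To serve $N$ oblivious rewards with the same data, run the algorithm with $\delta/N$ in place of $\delta$. In the non-stationary model, Theorem~\ref{thm:upper} then gives $\epsilon$-optimal policies for all of them after $\Ot(H^3SA\log(N/\delta)/\epsilon^2)$ episodes, for every $\epsilon\in(0,H]$. The bound of \citet{ridel2026} has this order only when $\epsilon\lesssim1/(HS)$. \citet{chen2026} reach it for all $\epsilon$ by using the $N$ rewards to steer exploration. Theorem~\ref{thm:upper} shows that access to the rewards is unnecessary.

In the stationary model we obtain $\Ot(H^2SA/\epsilon^2)$ for all $\epsilon\le1$. For comparison, the reward-free bound of \citet{zhang2021free} is $\Ot(H^2S^2A/\epsilon^2)$ in our normalization.

\section{ADDITIONAL DISCUSSIONS}

\paragraph{Rare Small Gaps.}
One tiny gap does not destroy the fast rate. Let $q(\rho)$ be the largest probability, over all policies, that a sub-optimal action is taken and the first such action has gap less than $\rho$. Lemmas~\ref{lem:first} and~\ref{lem:cover} give, with probability at least $1-\delta$,
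\[
V_1^*(x_1)-V_1^{\hat\pi}(x_1)\lesssim\inf_{\rho>0}\Big\{\rho\,q(\rho)+\frac{H^3SA\Lambda}{\kappa\rho K}\Big\}+\frac{H^2SA\Lambda}{K}.
\]
Thus only gaps at states reachable by optimal play matter. A margin condition $q(\rho)\lesssim\rho^\alpha$, of the kind studied by \citet{hu2021}, gives the rate $K^{-(1+\alpha)/(2+\alpha)}$ up to logarithms, with no change to the algorithm.

\paragraph{The Remaining Regime.}
In the stationary model we give each layer its own samples to obtain independence. This causes the additive term $H^2SA\Lambda/K$, which matters only when both the algorithm and the lower bound are considered at $\rho\vee\epsilon\gg1$. We do not know the optimal rate there. We have also not tried to optimize the constants or the factor $\log^2K$.

\section{RELATED WORKS}

\paragraph{RL with Gap Dependence.}
For observed rewards, gap-dependent regret bounds were developed by \citet{simchowitz2019}, \citet{xu2021} and \citet{chen2025}, among others. \citet{wang2022} give offline bounds that do not require knowledge of the gap, assuming that the data cover an optimal policy. Decomposing the loss at the first sub-optimal action is a step in the clipping argument of \citet{simchowitz2019}, which \citet{wu2022} also use. We apply it to the total remaining loss and do not clip individual bonuses.

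\paragraph{Unsupervised RL in the Worst Case.}
Table~\ref{tab} lists the closest results. Bonuses of order $1/n$ were used for reward-free exploration by \citet{menard2021}, and \citet{li2024agnostic} and \citet{ridel2026} prove coverage guarantees related to \eqref{eq:sk1}. Our division into pilot and supply episodes is similar to the subsampling of \citet{li2024offline} and the replay step of \citet{chen2026}.

\paragraph{Variance Reduction and Burn-In Costs.}
Our planning analysis uses the total-variance principle of \citet{azar2013}. Variance reduction was used to save a factor $H$ under stationary transitions by \citet{sidford2018} with a simulator, and by \citet{yin2021} with offline data. Absorbing the variance terms while keeping only a $1/n$ bonus is related to the quasi-optimism of \citet{lee2025}. \citet{zhang2024} removed the burn-in cost of non-stationary RL with observed rewards by a union bound over doubling schedules. Our count of resets builds on their observation that fixing the schedule decouples the layers. Their union bound controls a sum of errors along the executed policies. We need every single backup to be accurate, and the tests and resets provide this.

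\paragraph{Adaptive Data Analysis.}
A holdout set can be reused many times if it reveals little more than whether a check has failed. We take this principle from \citet{dwork2015}; see also \citet{nakkiran2018} and the guess-and-check method of \citet{rogers2020}. What we add is a proof that, in a layered MDP, there are fewer failed checks in total than there are cells.

\section{CONCLUSION}

We have determined the minimax sample complexity of gap-dependent task-agnostic exploration up to logarithmic factors, apart from the stationary regime $\rho\vee\epsilon\gg1$. One algorithm attains both the gap-dependent and the gap-free rate, and its cost is linear in the number of states. It avoids uniform confidence bounds by checking its empirical model on exactly the functions that it uses.

\appendix

\section{PROOF OF THE UPPER BOUND (THEOREM~\ref{thm:upper})}\label{app:upper}

\paragraph{Preliminaries.}
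Since $r$ is oblivious, we treat it as fixed. We use two facts about $n\ge2$ i.i.d.\ variables with standard deviation $\sigma$ and values in an interval of length $b$. For $t>0$, each of the following holds with probability at least $1-2e^{-t}$.
\begin{itemize}
\item The sample mean is within $\sigma\sqrt{2t/n}+2bt/(3n)$ of the mean (Bernstein's inequality).
\item The square root of the unbiased sample variance is within $b\sqrt{2t/(n-1)}$ of $\sigma$ \citep[Theorem~10]{maurer2009}.
\end{itemize}
By convexity, a random variable $X\in[0,1]$ also satisfies
\begin{equation}\label{eq:mgf}
\E e^{\lambda X}\le\exp\big((e^\lambda-1)\E X\big)\qquad\text{for all }\lambda\in\mathbb R.
\end{equation}

The resets of a cell divide its history into \emph{epochs}. Within an epoch, $n_g$ runs through an initial part of $0,L,2L,4L,\dots$. A round adds at most $1$ to $u_g$, so $n_g\le u_g\le K$ at all times, and $u_g<L\vee2n_g$ before each pilot episode. Since $L\ge4$, an epoch contains at most $\ell-1$ growths.

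Define the \emph{ideal run} to be Algorithms~\ref{alg:explore} and~\ref{alg:plan} without the supply episodes, where every request to a queue is answered with fresh independent samples from the transition law of the cell.

\begin{lemma}[Reduction to the ideal run]\label{lem:ideal}
The real and ideal runs can be coupled so that their outputs agree with probability at least $1-Ce^{-\iota}$.
\end{lemma}
\begin{proof}
Give each cell an infinite tape of independent samples from its transition law. Let the $i$-th visit to the cell in a supply episode use the $i$-th entry of its tape, and generate the pilot episodes from separate randomness. This realizes the real run. Reading the same tapes in order, whether or not the supply episodes have reached the requested entries, realizes the ideal run. Indeed, each request is determined by the pilot episodes and the entries already read. The two runs agree unless a real queue is too short.

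Fix a cell in the real run. Let $X_k$ and $X_{k,1},\dots,X_{k,12}$ be its numbers of visits, divided by $\kappa$, in the pilot and supply episodes of round $k$. Set them to zero if the run has stopped. Given the earlier rounds, they are i.i.d.\ in $[0,1]$. Since $12(1-e^{-1/6})>e-1$, inequality \eqref{eq:mgf} shows that $\exp\big(\sum_{t\le k}(X_t-\frac16\sum_iX_{t,i})\big)$ is a supermartingale. Put $\Sigma_k=\sum_{t\le k}X_t$. By the maximal inequality, with probability at least $1-e^{-\iota}$ the queue has received at least $6\kappa(\Sigma_k-\iota)$ samples by round $k$, for every $k$.

A growth to size $n$ requests $2\kappa n$ samples. The sizes within an epoch sum to at most twice the last one, hence to at most $2u_g$. So the growths up to round $k$ request at most $4\kappa\Sigma_k$ samples in total. The final request is for $\kappa\bar n_g\le\kappa\Sigma_K$ samples. Nothing is requested unless $\Sigma_k\ge L\ge6\iota$, and in that case $6\kappa(\Sigma_k-\iota)\ge5\kappa\Sigma_k$. A union bound over the cells finishes the proof.
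\end{proof}

From now on we consider the ideal run. We realize it with independent infinite i.i.d.\ sequences $\mathsf T_{z,b}$ and $\mathsf H_{z,b}$ of law $P_z$, for $z\in\Zcal$ and $b\in[K]$. At the $b$-th growth of a cell $g$, counted over the whole run, each $z\in g$ receives the first $n_g$ entries of $\mathsf T_{z,b}$ and $\mathsf H_{z,b}$ as its training and holdout blocks. The pilot episodes and the lists $\Dcal_g$ use further independent randomness.

Let $\phi:\Scal\to[0,1]$ have standard deviation $\sigma$ under $P_z$. Consider a block of size $n\ge L$, and put $\eta=\sqrt{3\ell\iota/n}$. Call the block \emph{accurate for $\phi$} if the sample mean of $\phi$ is within $2\eta\sigma+\eta^2$ of $P_z\phi$, and its sample standard deviation is within $2\eta$ of $\sigma$. For fixed $\phi$ and $n$, the two facts above give
\begin{equation}\label{eq:acc}
\Prob\{\text{the block is not accurate for }\phi\}\le4e^{-3\ell\iota}.
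\end{equation}

\begin{lemma}[Properties of the test]\label{lem:test}
If both blocks of $z$ are accurate for $\phi$, then the test passes. If the holdout block is accurate for $\phi$ and the test passes, then $|(\widehat P_z-P_z)\phi|\le\frac18(\sigma^2+L/n)$.
\end{lemma}
\begin{proof}
In the first case, $|\widehat P_z\phi-\check P_z\phi|\le4\eta\sigma+2\eta^2\le4\eta\check\sigma+10\eta^2$. In the second case,
\[
|(\widehat P_z-P_z)\phi|\le4\eta(\sigma+2\eta)+10\eta^2+2\eta\sigma+\eta^2=6\eta\sigma+19\eta^2\le\sigma^2/8+91\eta^2,
\]
and $\eta^2=L/(800n)$.
\end{proof}

For a sequence $f=(f_h)_{h=1}^{H+1}$ of functions on $\Scal$ and $z=(h,x,a)$, let $Pf(z)$ and $\sigma_f(z)$ be the mean and the standard deviation of $f_{h+1}$ under $P_z$. For $z$ in cell $g$, let $c^k(z)=L/n_g$, where $n_g$ is taken just before the pilot episode of round $k$, and let $\bar c(z)=L/\bar n_g$. In both definitions $L/0$ is read as $1$. Then
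\begin{equation}\label{eq:cbar}
1/K\le\bar c\le c^k\le1\qquad\text{for all }k.
\end{equation}
Let $z^k_1,\dots,z_H^k$ be the pilot episode of round $k$, let $Z_k=1-\prod_h(1-c^k(z_h^k))$, and let $\mu_k$ be the expectation of $Z_k$ given everything before that episode. Define the planning residuals $e^j=Q^j-r-PV^j$ for $0\le j\le\ell$. The good events are
\begin{align*}
G_1&=\{\text{in every test, the holdout block is accurate for the tested function}\},\\
G_2&=\{\text{there are fewer than $C$ resets}\},\\
G_3&=\Big\{\textstyle\sum_k\mu_k\le2\sum_kZ_k+2\iota\Big\},\\
G_4&=\Big\{|e^j|\le\tfrac1{24}\sqrt{\bar c}\,\big(\sigma_{V^{j-1}}/\sqrt\kappa+\sigma_{V^j-V^{j-1}}\big)+H\bar c\ \text{ on $\Zcal$, for all }j\in[\ell]\Big\}.
\end{align*}

\begin{lemma}[Holdout blocks stay accurate]\label{lem:holdout}
$\Prob(G_1^c)\le8e^{-\iota}$.
\end{lemma}
\begin{proof}
Fix $(z,b)$. With the same randomness, consider a modified run in which every test that would read $\mathsf H_{z,b}$ is declared to pass. This run is independent of $\mathsf H_{z,b}$. It has at most $K(C+1)\le2KM$ sweeps, so it submits at most $2KM$ functions to this block. By \eqref{eq:acc}, the block is accurate for all of them except with probability $8KMe^{-3\ell\iota}$.

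The ideal run agrees with the modified run until the first test that fails on this block, and both submit the same function to that test. The block is then discarded. So every function tested on it in the ideal run is also submitted in the modified run. A union bound over $(z,b)$ gives $\Prob(G_1^c)\le8K^2M^2e^{-3\ell\iota}\le8e^{-\iota}$.
\end{proof}

\begin{lemma}[Resets are rare]\label{lem:resets}
$\Prob(G_2^c)\le16e^{-\iota}$.
\end{lemma}
\begin{proof}
The \emph{record} of a run is the chronological list of its growths and resets. A growth is labeled by its cell, and a reset by the triple whose test failed. A record is thus a word over an alphabet of $C+M\le2M$ letters. A run with exactly $F\ge C$ resets has $C+F\le2F$ epochs, so its record has length at most $F+2F(\ell-1)\le2F\ell$. Hence at most $(3M)^{2F\ell}\le e^{2F\ell\iota}$ records with $F$ resets are possible.

Fix such a record $\omega$. Any prefix of $\omega$ determines the current block size and block index of every cell. For the $i$-th reset in $\omega$, let $z^{(i)}$ be its triple and $h_i$ its layer. Let $b_i$ and $n_i\ge L$ be the block index and size of $z^{(i)}$ just before this reset. Define $\phi_i$ to be the function $U_{h_i+1}$ obtained from the recursion of the sweep, with all tests omitted, using the block sizes and indices at that point of $\omega$. Since $\omega$ is fixed, $\phi_i$ is a function of the training sequences in layers greater than $h_i$ only.

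Let $E_i$ be the event that the test fails for $\phi_i$ on the first $n_i$ entries of $\mathsf T_{z^{(i)},b_i}$ and $\mathsf H_{z^{(i)},b_i}$. These events are defined whatever the actual record is. A sweep restarts after every reset, so if the actual record is $\omega$, the function tested at the $i$-th reset is $\phi_i$. Therefore
\[
\{\text{the record is }\omega\}\subseteq E_1\cap\dots\cap E_F .
\]
The pairs $(z^{(i)},b_i)$ are distinct, because a failed block is discarded. Condition on all training and holdout sequences in layers greater than $h$. This determines the events $E_i$ with $h_i>h$ and the functions $\phi_i$ with $h_i=h$. The events $E_i$ with $h_i=h$ are then independent. By Lemma~\ref{lem:test} and \eqref{eq:acc}, each has conditional probability at most $8e^{-3\ell\iota}$. Applying this for $h=1,\dots,H$ in turn gives $\Prob(\bigcap_iE_i)\le(8e^{-3\ell\iota})^F$.

Summing over the records and using $8e^{-\iota}\le1/2$, we obtain
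\[
\Prob(G_2^c)\le\sum_{F\ge C}e^{2F\ell\iota}(8e^{-3\ell\iota})^F\le\sum_{F\ge1}(8e^{-\iota})^F\le16e^{-\iota}.\qedhere
\]
\end{proof}

\begin{lemma}[The remaining good events]\label{lem:rest}
$\Prob(G_3^c)\le e^{-\iota}$ and $\Prob(G_4^c)\le4\ell Me^{-\iota}$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:mgf} with $\lambda=-1$ gives $\E\exp\sum_k(\mu_k/2-Z_k)\le1$. Markov's inequality yields the first claim.

For the second, condition on the numbers $\bar n_g$. Fix $j$ and a triple $z$ in layer $h$ and cell $g$. If $m_g=0$, then $|e^j(z)|\le H=H\bar c(z)$. Otherwise, since $r(z)+PV^j(z)\in[0,H-h+1]$, the projection can only reduce the error, and
\[
|e^j(z)|\le\big|(\widetilde P^j_g-P_z)V^{j-1}_{h+1}\big|+\big|(\widehat P_z^j-P_z)(V^j_{h+1}-V^{j-1}_{h+1})\big|.
\]
The function $V^{j-1}$ is independent of all samples of iteration $j$. The function $V^j_{h+1}$ uses only earlier iterations, the shared samples, and the private samples of layers greater than $h$. It is therefore independent of $\widehat P^j_z$, jointly with $V^{j-1}$. Apply Bernstein's inequality with $t=\iota$ to the two terms, with sample sizes $\kappa m_g$ and $m_g$ and ranges $H$ and $2H$. Since $2\iota/m_g=\bar c(z)/600\le\bar c(z)/24^2$, the inequality in $G_4$ fails at $(j,z)$ with probability at most $4e^{-\iota}$.
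\end{proof}

The rest of the proof is deterministic on the good events. Expectations below refer to a new trajectory in the true MDP. Fix $c:\Zcal\to[0,1]$, a starting point $(h,x)$ and a policy $\pi$. For $\psi:\Zcal\to\mathbb R$ define
\[
\av{\psi}_\pi=\E_\pi\Big[\sum_{t=h}^H\psi(z_t)\prod_{i=h}^{t-1}(1-c(z_i))\,\Big|\,x_h=x\Big].
\]
In particular, $\av c_\pi=\E_\pi[1-\prod_{t\ge h}(1-c(z_t))\mid x_h=x]$ is the alarm probability. Let $W^c_h(x)=\max_\pi\av c_\pi\in[0,1]$. It is nondecreasing in $c$, and dynamic programming gives
\begin{equation}\label{eq:W}
W^c_h(x)=\max_a\big\{c+(1-c)PW^c\big\}(h,x,a),\qquad W^c_{H+1}=0.
\end{equation}
We write $W=W^{\bar c}$. For a sequence $f$ with $f_{H+1}=0$ and a triple $z=(t,y,a)$, put
\[
\partial f(z)=f_t(y)-(1-c(z))Pf(z).
\]

\begin{lemma}[Total variance up to the first alarm]\label{lem:tv}
We have $\av{\partial f}_\pi=f_h(x)$. If $|f|\le b$, then
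\[\av{\sigma_f^2}_\pi\le b^2\av c_\pi+2b\av{|\partial f|}_\pi.\]
\end{lemma}
\begin{proof}
The first claim is a telescoping sum. For the second, at $z=(t,y,a)$ we have
\begin{align*}
\sigma_f^2=P(f^2)-(Pf)^2&\le cb^2+(1-c)P(f^2)-\big((1-c)Pf\big)^2\\
&=cb^2-\partial(f^2)+f_t(y)^2-\big((1-c)Pf\big)^2\ \le\ cb^2-\partial(f^2)+2b|\partial f|.
\end{align*}
Now use $\av{\partial(f^2)}_\pi=f_h(x)^2\ge0$.
\end{proof}

\paragraph{Planning Phase.}
Recall that $\Delta=V^*-V^{\hat\pi}$.

\begin{lemma}[Planning error at every state]\label{lem:plan}
On $G_4$, for all $(h,x)$,
\[\Delta_h(x)\le33\big(H\sqrt{W_h(x)/\kappa}+HW_h(x)\big).\]
\end{lemma}
\begin{proof}
Use $\av\cdot_\pi$ and $\partial$ with $c=\bar c$ and starting point $(h,x)$. Put $w=W_h(x)$ and $\xi=H\sqrt{w/\kappa}+Hw$. Then $\av c_\pi\le w$ for every $\pi$, and $w\ge1/K$ by \eqref{eq:cbar}. For $0\le j\le\ell$ define
\[
D^j=V^j-V^*,\qquad s^j(t,y,a)=V^j_t(y)-Q^j(t,y,a)\ge0,\qquad
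R_j=\max_\pi\Big\{\av{|e^j|}_\pi-\tfrac12\av{\gap}_\pi\Big\}.
\]
We have $|D^j|\le H$. Since $e^0=-r$, we also have $R_0\le H$.

\emph{Step 1: $R_j$ controls the greedy policy.} The definitions give
\[
\partial V^*=r+\gap+cPV^*,\qquad \partial D^j=s^j+e^j-\gap+cPD^j .
\]
By Lemma~\ref{lem:tv}, for every $\pi$,
\begin{equation}\label{eq:D}
\big|D^j_h(x)-\av{s^j+e^j-\gap}_\pi\big|\le Hw .
\end{equation}
Apply this to a greedy policy of $Q^*$, along which $\gap=0$, and to a greedy policy $\hat\pi^j$ of $Q^j$, along which $s^j=0$. We get
\begin{equation}\label{eq:two}
-R_j-Hw\ \le\ D^j_h(x)\ \le\ R_j+Hw-\tfrac12\av\gap_{\hat\pi^j}.
\end{equation}
In particular, $\av\gap_{\hat\pi^j}\le4R_j+4Hw$.

\emph{Step 2: $R_j$ controls the variance of $D^j$ along every policy.} Fix any $\pi$ and drop the subscript. By \eqref{eq:D}, $\av{s^j}\le D^j_h(x)+\av{|e^j|}+\av\gap+Hw$. With \eqref{eq:two} and the definition of $R_j$, this gives
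\[
\av{|\partial D^j|}\le D_h^j(x)+2\av{|e^j|}+2\av\gap+2Hw\le3\big(R_j+Hw+\av\gap\big).
\]
Lemma~\ref{lem:tv} now yields
\begin{equation}\label{eq:varD}
\av{\sigma_{D^j}^2}\le6H\big(R_j+2Hw+\av\gap\big).
\end{equation}
Also $\partial V^*\ge0$ and $\av{\partial V^*}=V^*_h(x)\le H$, so the same lemma gives $\av{\sigma^2_{V^*}}\le3H^2$.

\emph{Step 3: contraction.} Let $j\ge1$. By $G_4$, the triangle inequality for standard deviations, and $2\sqrt c\,\sigma\le\sigma^2/H+Hc$,
\[
|e^j|\le\frac{\sqrt c}{24}\Big(\frac{\sigma_{V^*}}{\sqrt\kappa}+2\sigma_{D^{j-1}}+\sigma_{D^j}\Big)+Hc
\le\frac{\sqrt c\,\sigma_{V^*}}{24\sqrt\kappa}+\frac{\sigma^2_{D^{j-1}}+\sigma^2_{D^j}}{24H}+2Hc .
\]
Apply $\av\cdot_\pi$, using Cauchy--Schwarz for the first term and \eqref{eq:varD} for the second. For every $\pi$,
\[
\av{|e^j|}_\pi\le H\sqrt{w/\kappa}+\tfrac14(R_{j-1}+R_j)+\tfrac12\av\gap_\pi+3Hw .
\]
Hence $R_j\le\frac14(R_{j-1}+R_j)+3\xi$, that is, $R_j\le\frac13R_{j-1}+4\xi$. Since $3^{-\ell}\le1/K\le w$, we obtain $R_\ell\le3^{-\ell}H+6\xi\le7\xi$.

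Finally, along $\hat\pi=\hat\pi^\ell$ we have $\partial\Delta=\gap+cP\Delta$. By Lemma~\ref{lem:tv} and Step 1,
\[
\Delta_h(x)\le\av\gap_{\hat\pi}+Hw\le4R_\ell+5Hw\le33\xi.\qedhere
\]
\end{proof}

\begin{lemma}[Stopping at the first mistake]\label{lem:first}
Let $\tau$ be the first step $h$ with $\gap(z_h)>0$, and let $\tau=H+1$ if there is none. On $G_4$, for every $\rho>0$,
\[
\Delta_1(x_1)\le\rho\,\Prob_{\hat\pi}\{\tau\le H,\ \gap(z_\tau)<\rho\}+\Big(\frac{66^2H^2}{\kappa\rho}+66H\Big)W_1(x_1).
\]
\end{lemma}
\begin{proof}
The policy $\hat\pi$ is deterministic, so $\tau$ is a stopping time for the sequence of states. Along $\hat\pi$ we have $\Delta_h(x_h)=\gap(z_h)+P\Delta(z_h)$. Thus $\Delta_1(x_1)=\E_{\hat\pi}\Delta_\tau(x_\tau)$, and $\Delta_\tau(x_\tau)\ge\gap(z_\tau)$ when $\tau\le H$. The outcomes with $\Delta_\tau(x_\tau)<\rho$ therefore contribute at most the first term of the claim.

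Now suppose $\Delta_h(x)\ge\rho$. By Lemma~\ref{lem:plan}, either $\Delta_h(x)\le66HW_h(x)$ or $\Delta_h(x)\le66H\sqrt{W_h(x)/\kappa}$. In the latter case
\[
\Delta_h(x)\le\frac{\Delta_h(x)^2}{\rho}\le\frac{66^2H^2W_h(x)}{\kappa\rho}.
\]
It remains to show $\E_{\hat\pi}W_\tau(x_\tau)\le W_1(x_1)$. By \eqref{eq:W} and $W\le1$, we have $W_h(x)\ge PW(h,x,a)$ for every $a$. So $W_h(x_h)$ is a supermartingale, and optional stopping applies.
\end{proof}

\paragraph{Exploration Phase.}
We now bound $W_1(x_1)$.

\begin{lemma}[The exploration policy nearly maximizes the alarm probability]\label{lem:greedy}
On $G_1$, we have $W_1^{c^k}(x_1)\le5\mu_k$ for every $k$.
\end{lemma}
\begin{proof}
Use $\av\cdot_\pi$ and $\partial$ with $c=c^k$ and starting point $(1,x_1)$, so that $\mu_k=\av c_{\pi^k}$. Let $U$ and $Y$ come from the completed sweep of round $k$. They take values in $[0,1]$. For $z=(h,x,a)$ put
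\[
s(z)=U_h(x)-Y(z)\ge0,\qquad e(z)=(1-c(z))(\widehat P_z-P_z)U_{h+1},
\]
with $e(z)=0$ if $z$ has no blocks. Then $\partial U=c+s+e$. All tests in this sweep passed, so Lemma~\ref{lem:test} gives $|e|\le\frac18(\sigma_U^2+c)$. By Lemma~\ref{lem:tv}, for every $\pi$,
\[
\av{|e|}_\pi\le\tfrac14\av c_\pi+\tfrac14\av{c+s+|e|}_\pi,
\qquad\text{hence}\qquad
\av{|e|}_\pi\le\tfrac23\av c_\pi+\tfrac13\av s_\pi .
\]
Since $U_1(x_1)=\av{c+s+e}_\pi$, we get $U_1(x_1)\ge\frac13\av c_\pi$ for every $\pi$. Along $\pi^k$ we have $s=0$, so $U_1(x_1)\le\frac53\mu_k$. The two inequalities prove the claim.
\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
On $G_1\cap G_2\cap G_3$, we have $W_1(x_1)\le50ML\ell/K\lesssim HSA\Lambda/K$.
\end{lemma}
\begin{proof}
We first bound $\sum_kZ_k\le\sum_{k,h}c^k(z^k_h)$. Fix a cell $g$, one of its epochs, and a value $n$ taken by $n_g$ in that epoch. If $n=0$, then $u_g$ increases by at most $L+1$ while $n_g=n$, and each visit contributes $1$. If $n\ge L$, then $u_g$ stays in $[n,2n+1)$, and each visit contributes $L/n$. A unit increase of $u_g$ corresponds to $\kappa$ visits. In both cases the total contribution is at most $\kappa(L+1)\le2\kappa L$.

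An epoch has at most $\ell$ values of $n$, and on $G_2$ there are at most $2C$ epochs. Hence $\sum_kZ_k\le4C\kappa L\ell=4ML\ell$. By \eqref{eq:cbar}, monotonicity in $c$, Lemma~\ref{lem:greedy} and $G_3$,
\[
K\,W_1(x_1)\le\sum_kW_1^{c^k}(x_1)\le5\sum_k\mu_k\le40ML\ell+10\iota\le50ML\ell .
\]
Finally, $L\ell=2400\ell^2\iota\lesssim\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:ideal}, \ref{lem:holdout}, \ref{lem:resets} and~\ref{lem:rest}, the real run agrees with the ideal run and $G_1,\dots,G_4$ all hold, except with probability at most
\[
(C+8+16+1+4\ell M)e^{-\iota}\le30KMe^{-\iota}\le\delta .
\]
Put $w=W_1(x_1)$. For $\rho\le\gap_{\min}(r)$, the probability in Lemma~\ref{lem:first} is zero. Together with Lemma~\ref{lem:plan}, this gives
\[
\Delta_1(x_1)\lesssim\min\Big\{\frac{H^2w}{\kappa\rho},\ H\sqrt{\frac w\kappa}\Big\}+Hw .
\]
Lemma~\ref{lem:cover} gives $w\lesssim HSA\Lambda/K$. Taking $\kappa=H$ proves the stationary bound. When $\kappa=1$, the term $Hw$ is at most each entry of the minimum, because $\rho\le H$ and $w\le1$. This proves the non-stationary bound.
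\end{proof}

\section{PROOF OF THE LOWER BOUND (THEOREM~\ref{thm:lower})}\label{app:lower}

The tree and the waiting state follow \citet{domingues2021}, and the rarely taken initial branch follows \citet{wu2022}. Put
\[
\gamma=\rho\vee4\epsilon,\qquad p=\frac{4\epsilon}{\gamma}\le1,\qquad H_0=\lfloor H/2\rfloor,\qquad \alpha=\frac\gamma{H-H_0}\le\frac{2\gamma}H\le\frac14 .
\]
Let $d\ge1$ be the largest integer with $2^{d+1}+3\le S$. Then $2^d\ge S/6$. Also $H\ge7\log_2S\ge4d+10$, which gives $H_0-d-2\ge H/4$.

\paragraph{Construction.}
The states are $x_1$, a waiting state $x_{\rm w}$, two absorbing states $x_+$ and $x_-$, and a complete binary tree with $2^d$ leaves. Any remaining states are absorbing and have no reward. The reference MDP has the following transitions.
\begin{itemize}
\item From $x_1$, every action leads to $x_{\rm w}$ with probability $p$, and to $x_-$ otherwise.
\item From $x_{\rm w}$, every action leads to the root, except that in the non-stationary model action $1$ stays at $x_{\rm w}$.
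\item From an internal node, action $1$ leads to the left child and all other actions lead to the right child.
\item From a leaf, every action leads to $x_+$ or $x_-$ with probability $1/2$ each.
\end{itemize}
Rewards are zero except in the following cases, all at steps $h>H_0$. The state $x_+$ pays $1$. In the non-stationary model, $x_{\rm w}$ and all tree nodes pay $1/2$. In the stationary model, action $1$ at a leaf pays $1$.

A \emph{candidate} is a cell whose state is a leaf and whose action is not $1$. In the non-stationary model we also require its step to lie between $d+3$ and $H_0$. The number $I$ of candidates satisfies $I\ge2$ and $I\ge HSA/(48\kappa)$. For a candidate $i$, instance $i$ is the reference MDP with the probability of $x_+$ in cell $i$ raised to $1/2+\alpha$. All instances have the same reward.

\paragraph{The Gap.}
At $x_1$ and at the absorbing states all actions are equivalent. Let $T_h$ be the number of steps $t$ with $h\le t\le H$ and $t>H_0$, so that $V^*_h(x_+)=T_h$ and $V^*_h(x_-)=0$. Playing candidate $i$ in instance $i$ at a step $h\le H_0$ gains $\alpha(H-H_0)=\gamma$ over the reference MDP.

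In the non-stationary reference MDP, every policy has value $T_h/2$ at $x_{\rm w}$ and at every tree node. The transitions among these states are deterministic. So in instance $i$ each optimal $Q$-value at these states is $T_h/2$ or $T_h/2+\gamma$, and every gap is $0$ or $\gamma$.

In the stationary model, the gaps at a leaf are $0$ or $\gamma$ when $h\le H_0$. When $h>H_0$, action $1$ has value $1+(H-h)/2$ and every other action has value at most $\gamma+(H-h)/2$. The positive gaps are then at least $1-\gamma\ge\gamma$, and all leaves have the same optimal value. From $x_{\rm w}$ or an internal node, no reward is collected before a leaf is reached. All action sequences reach a leaf at the same step, or none does before the episode ends. The gaps at these states are therefore $0$ or $\gamma$.

In both models, every instance has $\gap_{\min}(r)\ge\gamma\ge\rho$.

\paragraph{Change of Measure.}
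Let $q_i(\pi)$ be the probability that $\pi$ plays candidate $i$, given that it enters $x_{\rm w}$. An episode visits at most one leaf, and does so only once. Hence $q_i(\pi)$ does not depend on the instance, and $\sum_iq_i(\pi)\le1$. The earliest step at which a leaf can be reached is $d+3\le H_0$, and each $q_i$ equals $1$ for some policy. In instance $i$,
\[
V_1^*(x_1)-V_1^\pi(x_1)=p\gamma\,(1-q_i(\pi))=4\epsilon\,(1-q_i(\pi)).
\]
Let $\Prob_i$ be the law of the algorithm's run in instance $i$, and $\Prob_0$ its law in the reference MDP. The events $B_i=\{q_i(\hat\pi)\ge3/4\}$ are disjoint, and the PAC property gives $\Prob_i(B_i)\ge1-\delta$.

Let $N_i$ be the number of times candidate $i$ is played during exploration. Then $\sum_i\E_0N_i\le pK$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. For $\alpha\le1/4$ we have $\mathrm{kl}(\frac12,\frac12+\alpha)=-\frac12\log(1-4\alpha^2)\le4\alpha^2$. The chain rule and data processing give
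\[
4\alpha^2\,\E_0N_i\ge\mathrm{KL}(\Prob_0\,\|\,\Prob_i)\ge\mathrm{kl}\big(\Prob_0(B_i),\Prob_i(B_i)\big)\ge\big(1-\Prob_0(B_i)\big)\log\frac1\delta-\log2 .
\]
Summing over $i$ and using $I\ge2$,
\[
4\alpha^2pK\ge(I-1)\log\frac1\delta-I\log2\ge\frac I2\log\frac1{4\delta}.
\]
Since $\alpha^2p\le16\gamma\epsilon/H^2$ and $\gamma\le4(\rho\vee\epsilon)$, we conclude that
\[
K\ge\frac{IH^2}{128\,\gamma\epsilon}\log\frac1{4\delta}\gtrsim\frac{H^3SA}{\kappa\,\epsilon\,(\rho\vee\epsilon)}\log\frac1{4\delta}.
\]
This proves Theorem~\ref{thm:lower}.\qed

\end{document}
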